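# Oracle power with FDR control at multiple resolutions in Gaussian models: attainable for balanced hierarchies, not for crossed partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Several filters select features while controlling the false discovery rate (FDR) at multiple resolutions. We ask how many discoveries these constraints allow, and whether one procedure can make that many for every arrangement of the signals. We work in a Gaussian model with known, well-conditioned covariance.

For balanced hierarchies of fixed depth, we construct a Universal E-Filter Procedure (UEFP) that controls the FDR at every resolution in finite samples, for every mean vector. When the signals are numerous and their magnitudes lie in a fixed range, its power is within any prescribed ε of that of an oracle who knows the mean vector up to a random relabeling of the hierarchy. The oracle has a fraction 1−ε of the sample and must keep its false discovery proportions ε below the target levels. In large groups it receives credit only where it can shortlist a signal. The result is uniform in dimension, sparsity and group sizes, and UEFP runs in polynomial time under independent noise.

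For independent noise and equal effects, we also find the first-order power curve of every support. Filters whose feature-level step ignores the groups can need a sample larger by a factor of order log N, for N features. For rows and columns of a grid, no FDR-controlling procedure attains the oracle power at every mean vector.

## 1. Introduction

Scientific features are often interpreted at more than one resolution. A genetic study reports variants, the genes that contain them, and the regions that contain those genes. Control of the false discovery rate [3] for one of these lists does not carry over to the others. Multilayer FDR control therefore asks for one selected set whose induced list has a small FDR at every resolution.

The p-filter [2], the multilayer knockoff filter [12] and the e-filter [8] provide this guarantee. Yu, Ming, Xiao, Wang and Jing [25] allow a different base procedure at each resolution. Their method, SFEFP, converts each output into generalized e-values and averages over runs, because conflicts between layers can otherwise leave nothing selected. They set the goal of finding the largest selection that meets all the constraints, and they argue for flexibility on the ground that no method is best in every situation. This raises two questions. How large can the selection be? Can a single procedure always reach that size?

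Existing optimality theory answers narrower questions. Oracle rules are known for two-group mixtures [18] and for grouped mixture models [4, 15], with asymptotic guarantees within those models. The sharp boundary for unstructured sparse signals is given in [1]. Closure and complete-class theorems [19, 24] describe which procedures cannot be uniformly improved, but they do not determine attainable power. Compound decision theory [9, 17, 23] supplies the benchmark we need: an oracle who knows the parameters up to a permutation. We apply it to the much smaller group of permutations that preserve the resolutions. Our oracle thus knows the exact arrangement of the effects within groups, and of the groups within larger groups.

Our results concern Gaussian observations with known, well-conditioned covariance.

First, we show that a small held-out fraction of the data can give any selection rule exact multilayer FDR control, for arbitrary partitions (Theorem 1). Almost no true discoveries are lost if the list is long, the signals are bounded away from zero, and the proportion of selected groups without a selected signal is slightly below the target in each layer.

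Second, for balanced hierarchies of fixed depth, one procedure matches the oracle in the sense described in the abstract (Theorem 2). No mixture model and no relation between dimension and sparsity is assumed. The reason is that an arrangement of $s$ signals in such a hierarchy can be described, up to relabeling, in $o(s)$ nats. We show that this little information is worth less than a small increase in sample size.

Third, for independent noise and equal effects, we compute the first-order limit for every support (Theorem 3). Existing filters with a symmetric feature-level step can miss it by an unbounded factor in sample size (Corollary 1).

Lastly, Theorem 2 fails for two crossed partitions, even if the sample size is multiplied by any constant (Theorem 4). Whether one method can suit every signal therefore depends on how the resolutions fit together.

Section 2 sets up the problem. Section 3 presents the procedures and their guarantees. Section 4 gives the threshold and the counterexample, and Section 5 discusses limitations. Proofs are in the appendices.

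## 2. Preliminaries

### 2.1 Problem setup

Fix $K\ge1$. We observe
$$z\sim \mathcal N(\theta,\Sigma/n),\qquad \theta\in\mathbb R^N,\quad n\ge1,\quad K^{-1}I\preceq\Sigma\preceq KI,$$
with $n$ and $\Sigma$ known. An example is least squares in a well-conditioned, fixed-design Gaussian linear model with known noise variance. Let $\mathcal H_1=\{j:\theta_j\ne0\}$, $s=|\mathcal H_1|$ and $\mathrm{TP}(S)=|S\cap\mathcal H_1|$. Error control will hold on all of $\mathbb R^N$. Power will be studied on
$$\Theta_K=\mathcal X^N,\qquad \mathcal X=\{0\}\cup\{x:K^{-1}\le|x|\le K\}.$$

There are $M$ partitions of $[N]$, called layers. Let $S^{(m)}$ be the collection of layer-$m$ groups that meet $S$. For $U\subseteq[N]$ put
$$R_m(S)=|S^{(m)}|,\qquad V_m(S;U)=\#\{g\in S^{(m)}:g\cap U\cap\mathcal H_1=\emptyset\}.$$
As in [25], $\mathrm{FDP}^{(m)}=V_m(S;[N])/(R_m(S)\vee1)$ and $\mathrm{FDR}^{(m)}=\mathbb E\,\mathrm{FDP}^{(m)}$. The target levels are $\alpha_m\in(0,1)$. Throughout, $0<\varepsilon<\min(1/4,\alpha_1,\dots,\alpha_M)$.

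The layers form a *balanced hierarchy* if layer 1 consists of singletons and each group at level $m+1$ is a union of $b_m$ groups at level $m$. Level $M+1$ is the root $[N]$, which is not tested. The integers $b_m$ are arbitrary.

Let $\Gamma$ be the group of permutations of $[N]$ that preserve each partition. We write $\overline{\mathbb E}_\theta$ for expectation when the true mean is $\pi\theta$, with $\pi$ uniform on $\Gamma$. If $\Sigma$ is $\Gamma$-invariant and a procedure is equivariant, this averaging does not change its power.

**Definition 1 (Oracle power).** A rule maps an observation with covariance $\Sigma/t$ to sets $S\subseteq U$. It *succeeds* at levels $a=(a_m)$ if
$$|U|\le K|S|\quad\text{and}\quad V_m(S;U)\le a_mR_m(S)\ \text{ for all }m.$$
Define
$$\mathrm{Opt}_t(\theta;a)=\sup\ \overline{\mathbb E}_\theta\big[\mathrm{TP}(S)\,\mathbb I\{\text{success}\}\big].$$
The supremum is over all randomized rules. They may depend on $\theta$ but not on $\pi$, and they need not be valid at any other parameter.

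The set $U$ is a shortlist. A selected group counts as true only if its shortlisted part contains a signal, and $U=S$ is always allowed. In a hierarchy whose groups have at most $K$ features, one may take $U$ to be the union of the selected groups. Success then means exactly that $\mathrm{FDP}^{(m)}\le a_m$ for all $m$. In larger groups, the shortlist denies the oracle credit for groups in which it cannot locate any signal.

We constrain the oracle's realized proportions because a bound on expectations alone would let it select every feature with probability $\min_m a_m$.

### 2.2 Recap: the e-filter and Gaussian data splitting

Fix a set $S$. Suppose each $g\in S^{(m)}$ carries a statistic $e_g\ge0$ whose mean is at most one when $g$ is null. Up to normalization, these are relaxed e-values [21, 25].

The e-filter [8] starts from $S'=S$. While some $g\in S'^{(m)}$ satisfies
$$e_g<\frac{R_m(S)}{\alpha_mR_m(S')},$$
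it deletes the features of $g$ from $S'$. At termination,
$$\mathrm{FDP}^{(m)}(S')\le\frac{\alpha_m}{R_m(S)}\sum_{g\in S^{(m)},\ g\text{ null}}e_g. \tag{1}$$

We split the data by adding noise [16]. For an independent $Z\sim\mathcal N(0,\Sigma/n)$, the vectors
$$z_0=z+\sqrt{\tfrac{\varepsilon}{1-\varepsilon}}\,Z,\qquad z_1=z-\sqrt{\tfrac{1-\varepsilon}{\varepsilon}}\,Z$$
are independent, with covariances $\Sigma/((1-\varepsilon)n)$ and $\Sigma/(\varepsilon n)$. Adding more noise to $z_1$ makes its covariance $KI/(\varepsilon n)$. Rescaling and adding a Brownian bridge then gives
$$Y_t=t\theta+\mathsf B_t,\quad 0\le t\le6\tau,\qquad \tau=\gamma n,\quad\gamma=\frac{\varepsilon}{6K}, \tag{2}$$
where $\mathsf B$ is a standard Brownian motion independent of $z_0$.

## 3. Methodology

We first show how to certify a proposed selection, and then how to find a proposal as good as the oracle's.

### 3.1 CEFP: Certifying E-Filter Procedure

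The inputs are fixed sets $S\subseteq U$, with $u=|U|$, and independent vectors $x^{(1)},x^{(2)}\sim\mathcal N(\theta,\sigma^2I)$, with $\sigma\le\sigma_0$ known. Unlike in screening and cleaning [22], the held-out data may be too noisy to confirm any single feature. We use them to count the errors in layers with many selected groups. We test individual groups only in layers with few.

#### Counting false groups

We use the Fourier method of Jin [11]. Put $\lambda^2=32K^2/\varepsilon$ and
$$\varphi(x)=\frac1\lambda\int_{-\lambda}^{\lambda}\Big(1-\frac{|t|}\lambda\Big)e^{\sigma^2t^2/2}\cos(tx)\,dt.$$
Then
$$\mathbb E\varphi(x^{(2)}_j)=\Big(\frac{\sin(\lambda\theta_j/2)}{\lambda\theta_j/2}\Big)^2. \tag{3}$$
This lies in $[0,1]$. It equals one at $\theta_j=0$ and is at most $\varepsilon/8$ when $|\theta_j|\ge1/K$.

For a small $\delta\in(0,1)$, set
$$\delta_k=\delta^{3^k},\qquad L=\lceil16/(\varepsilon^2\delta_M)\rceil,\qquad A_0=\exp(L\sigma_0^2\lambda^2/2).$$

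**Algorithm 1 (CEFP).** If $S=\emptyset$, return $\emptyset$. Otherwise proceed as follows.

1. Choose $k\in\{0,\dots,M\}$ such that no ratio $R_m(S)/u$ lies in $(\delta_{k+1},\delta_k]$. Such a $k$ exists because there are $M$ ratios and $M+1$ intervals. Call layer $m$ *short* if $R_m(S)\le\delta_{k+1}u$, and *long* otherwise.

2. For each selected group $g$ of a short layer, let $p_g$ be the upper-tail $\chi^2_{|g\cap U|}$ p-value of $\|x^{(1)}_{g\cap U}\|^2/\sigma^2$. Run the e-filter on the short layers with $e_g=1/(2\sqrt{p_g})$, obtaining $S'$.

3. For each long layer, compute $\widehat V_m=\sum_{g\in S'^{(m)}}v_g$. Here $v_g=\prod_{j\in g\cap U}\varphi(x^{(2)}_j)$ if $|g\cap U|\le L$, and $v_g=1$ otherwise.

4. Return $\widehat S=S'$ if every long layer satisfies
$$\widehat V_m+A_0\sqrt{8R_m(S')/\varepsilon}\le(\alpha_m-\varepsilon/8)R_m(S'). \tag{4}$$
Otherwise return $\widehat S=\emptyset$.

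#### Multilayer FDR control and retention of discoveries

**Theorem 1.** For every $\rho\in(0,1)$ there are positive constants $\delta,\kappa,u_0$, depending only on $(\varepsilon,\rho,K,M,\sigma_0)$, with the following properties.

(a) For arbitrary partitions and every $\theta\in\mathbb R^N$, CEFP satisfies $\mathrm{FDR}^{(m)}\le\alpha_m$ for all $m$.

(b) Suppose that the partitions are nested or that $U=S$. Suppose also that every nonzero $|\theta_j|$ is at least $1/K$, that $u\ge u_0$, and that
$$V_m(S;U)\le(\alpha_m-\varepsilon)R_m(S)+\kappa u\quad\text{for all }m.$$
Then $\mathrm{TP}(\widehat S)\ge\mathrm{TP}(S)-\rho u$ with probability at least $1-\rho$.

By (2), the proposal may be any function of $z_0$. It needs no error guarantee of its own.

### 3.2 UEFP: Universal E-Filter Procedure

From now until Section 4.2, the layers form a balanced hierarchy.

#### Construction of a universal prior

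Fix $\zeta>0$. Choose a finite grid in $\mathcal X\setminus\{0\}$ that approximates each point of that set within $\sqrt{\zeta/K}$. A *shape* at level $m$ is an assignment of zeros and grid values to a level-$m$ group, taken up to relabeling of its subtree.

Set $L_1=1$. Given $L_m$, let $\mathcal T_m$ be the set of level-$m$ shapes with between $1$ and $L_m$ nonzero entries. A shape is determined by the subtree spanned by its nonzero entries. Hence $|\mathcal T_m|\le T_m$ for a constant $T_m$ that does not depend on the branching numbers. Choose $L_{m+1}\ge L_m$ such that
$$2(T_m+1)\log(x+2)\le\frac{\zeta x}{2M}\quad\text{for all }x>L_{m+1}. \tag{5}$$

The prior $Q$ is generated from the root, which is declared *heavy*. A heavy node at level $m+1$ acts as follows.

- It draws a count for each label in $\mathcal T_m\cup\{\text{heavy}\}$, omitting "heavy" if $m=1$. The counts are drawn independently with probabilities $1/((i+1)(i+2))$, $i\ge0$, and conditioned on having sum at most $b_m$.
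- It assigns the labels to its children uniformly at random with these counts.
- Unlabeled children are zero. A child with a shape receives a uniformly random assignment of that shape. Heavy children repeat the construction.

**Lemma 1.** Let $\theta\in\Theta_K$ have $s>L_{M+1}$. Let $P_z$ and $Q_z$ be the laws of $z$ when its mean is $\pi\theta$ and when its mean is drawn from $Q$, respectively. Then
$$\mathrm{KL}(P_z\|Q_z)\le\zeta ns.$$

#### Optimizing the selection

The procedure has further constants $\eta,\ell,n_0$. Put $K_1=2K/\varepsilon$. Take $\delta$ and $\kappa$ from Theorem 1 with $\rho=\varepsilon/(24K_1)$ and $\sigma_0=\gamma^{-1/2}$. Write
$$F_m(S;U)=V_m(S;U)-(\alpha_m-\varepsilon)R_m(S).$$

**Algorithm 2 (UEFP).**

1. Generate $(z_0,Y)$ as in (2). Draw $t_0$ uniformly from $[\tau,2\tau]$ and $t_1$ uniformly from $[3\tau,4\tau]$.

2. Let $\widehat\mu_t$ be the $Q$-posterior mean given $(z_0,Y_t)$. Form the *pool* $\mathcal P=\{j:|\widehat\mu_{t_0,j}|\ge\eta\}$.

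3. Call a group *big* if it contains more than $\ell$ pool features. Partition the pool into *blocks* by intersecting it with the maximal groups that are not big.

4. For each block $B$, form a law $q_B$ for its pattern of zero and nonzero means. If $n\le n_0$, use the $Q$-posterior given $(z_0,Y_{t_1})$. If $n>n_0$, use the point mass that declares $j$ nonzero when $|Y_{t_1,j}-Y_{t_0,j}|>(t_1-t_0)/(2K)$.

5. For each block, choose a probability vector over pairs $S_B\subseteq U_B\subseteq B$. Write $S=\bigcup S_B$ and $U=\bigcup U_B$. Let $\langle\cdot\rangle$ denote expectation under these vectors and the $q_B$, with big groups omitted from $F_m$. Choose the vectors to solve the linear program
$$\max\ \langle\mathrm{TP}\rangle\quad\text{subject to}\quad\langle|U|\rangle\le2K_1\langle\mathrm{TP}\rangle,\qquad\langle F_m\rangle\le\tfrac\kappa2\langle\mathrm{TP}\rangle\ \ \text{for all }m. \tag{6}$$
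The empty selection is always feasible.

6. Draw the pairs independently across blocks. Apply CEFP to $(S,U)$ with $x^{(1)}=(Y_{5\tau}-Y_{4\tau})/\tau$ and $x^{(2)}=(Y_{6\tau}-Y_{5\tau})/\tau$.

#### Multilayer FDR control and oracle power

**Theorem 2.** The constants of UEFP and a number $s_0$ can be chosen, depending only on $(\varepsilon,K,M)$, so that the following hold for every balanced hierarchy and all $n$ and $\Sigma$ as in Section 2.1.

(a) For every $\theta\in\mathbb R^N$, $\mathrm{FDR}^{(m)}\le\alpha_m$ for all $m$.

(b) For every $\theta\in\Theta_K$ with $s\ge s_0$,
$$\overline{\mathbb E}_\theta\mathrm{TP}(\widehat S)\ \ge\ \mathrm{Opt}_{(1-\varepsilon)n}(\theta;\alpha-\varepsilon)-\varepsilon s.$$

(c) If $\Sigma=I$, UEFP takes a number of operations polynomial in $N$. Real arithmetic, scalar random draws and evaluations of one-dimensional integrals count as single operations.

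The loss in (b) is relative to the number of signals, so the statement is informative however small $s/N$ is. Suppose $\Sigma$ is $\Gamma$-invariant, as it is under independence or equal within-group correlations. If we apply a uniformly random relabeling before running UEFP and undo it afterwards, then (b) holds at each fixed $\theta$.

### 3.3 Choices of parameters

The proof chooses $\delta$, $\eta$, $\ell$, $n_0$, $\zeta$ and $s_0$ in that order. These choices affect power and running time, but not the FDR guarantee. The resulting $s_0$ and the exponent in (c) are very large. Theorem 2 establishes what is attainable, and we do not claim that these constants are practical.

## 4. Examples and limits for UEFP

### 4.1 The sharp threshold for an arbitrary support

Let $\Sigma=I$ and $\theta=\mathbf 1_H$, with $|H|=s$. Write $\Gamma S$ for the orbit of a set $S$. Let $D(t)$ be the size of a maximizer of
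$$\frac t2|S|-\log|\Gamma S|\qquad\text{over }S\subseteq H.$$
Each signal supplies $t/2$ nats of evidence, and locating $S$ costs $\log|\Gamma S|$ nats. This is a Gaussian counterpart of the variational description of planted subgraph recovery in [14].

**Theorem 3.** There is $n_1=n_1(\varepsilon,K,M)$ such that the following hold for $n\ge n_1$.

(a) If $s\ge s_0$, UEFP satisfies $\overline{\mathbb E}_\theta\mathrm{TP}\ge D((1-2\varepsilon)n)-2\varepsilon s$.

(b) Every procedure whose feature-level FDR is at most $\alpha_1$ on the orbit of $\theta$ satisfies
$$\overline{\mathbb E}_\theta\mathrm{TP}\le D((1+\varepsilon)n)+(\alpha_1+\varepsilon)s.$$
This part holds with any permutation group in place of $\Gamma$.

Part (b) involves no shortlist. The term $\alpha_1s$ cannot be dropped, since a procedure may select everything with probability $\alpha_1$.

Call $H$ *regular* if each nonnull node at level $m+1$ has exactly $d_m$ nonnull children. For such a support, put
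$$h=\sum_{m=1}^M\frac{\log(b_m/d_m)}{d_1\cdots d_{m-1}},\qquad\text{whereas}\qquad\log\frac Ns=\sum_{m=1}^M\log\frac{b_m}{d_m}.$$

**Corollary 1.** Let $H$ be regular with $s\ge s_0$. Let $n$ exceed a constant depending on $(\varepsilon,K,M)$, and measure power by $\overline{\mathbb E}_\theta\mathrm{TP}/s$.

(a) If $(1-3\varepsilon)n\ge2h$, UEFP has power at least $1-3\varepsilon$.

(b) If $(1+\varepsilon)n<2h$, every procedure with feature-level FDR at most $\alpha_1$ has power at most $\alpha_1+\varepsilon$.

(c) Suppose a procedure's output is contained in that of a level-$\alpha_1$ FDR procedure that is equivariant under all permutations of $[N]$. If $(1+\varepsilon)n<2\log(N/s)$, its power is at most $\alpha_1+\varepsilon$.

Part (c) covers the unweighted p-filter, whose output is contained in that of the Benjamini–Hochberg procedure. It also covers SFEFP whenever the first layer uses valid relaxed e-values that treat the features symmetrically. Every feature selected by SFEFP has first-layer e-value at least $N/(\alpha_1|S|)$, so e-BH [21] also selects it. No choice of group-level methods or number of runs changes this.

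The gap can be large. Take $M=2$, $b_2=G$, $d_2=\lceil\sqrt G\rceil$, $d_1=\lceil\log G\rceil$ and $b_1=2d_1$. Then $h\le\log2+1/2$, so a bounded sample size suffices for UEFP. The filters in (c) need a sample size of order $\log N$.

### 4.2 Crossed partitions

Now let the features form a $b\times b$ grid. The layers are the singletons, the rows and the columns, so $\Gamma$ permutes rows and columns. Let $\Sigma=I$.

**Theorem 4.** Fix any $n\ge1$, and let $b$ be sufficiently large. For every procedure with feature-level FDR at most $\alpha_1$ on $\{0,1\}^N$, there is $\theta\in\{0,1\}^N$ with $s\ge b$ such that
$$\overline{\mathbb E}_\theta\mathrm{TP}\le(\alpha_1+\varepsilon)s,\qquad\text{while}\qquad\mathrm{Opt}_{1/2}(\theta;\alpha-\varepsilon)\ge(1-\varepsilon)s.$$

## 5. Conclusion and discussion

Under the conditions of Theorem 2, ignorance of the signal arrangement costs an arbitrarily small amount of power, sample size and error level. The same is true of requiring exact FDR control at every resolution. For crossed partitions, knowledge of the arrangement can be decisive, which supports the flexibility advocated in [25]. Theorem 1 allows such knowledge to be used without risking validity.

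Our procedure is randomized, and we have not tested it numerically. The results do not cover unbalanced or arbitrarily deep hierarchies, unknown covariance, or regression with more features than observations. Practical constants and a stabilized version with the same guarantee remain open.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

**Part (a).** For a null group, $p_g$ is uniform and $\mathbb Ee_g=1$. Since $\widehat S\in\{S',\emptyset\}$, inequality (1) handles the short layers.

For a long layer, condition on $x^{(1)}$. The $v_g$ are then independent and bounded in absolute value by $A_0$. By (3), $\mathbb E\widehat V_m\ge V_m(S';U)\ge V_m(S';[N])$. By Chebyshev's inequality, the left side of (4) is smaller than $V_m(S';[N])$ with probability at most $\varepsilon/8$. Outside this event, the output has $\mathrm{FDP}^{(m)}\le\alpha_m-\varepsilon/8$. Thus $\mathrm{FDR}^{(m)}\le\alpha_m$.

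**Part (b).** Set $\kappa=\varepsilon\delta_M/8$. Let $\Lambda$ be the number of signals in $U$ that lie in a group deleted in Step 2.

*Few signals are deleted.* Fix a short layer, and write $R=R_m(S)$ and $y_g=\log(1/p_g)$. A group deleted when this layer has $i$ groups left satisfies $y_g\le2\log(2R/(\alpha_mi))$. Each value of $i$ occurs at most once, so
$$\sum_{g\text{ deleted}}y_g\le c_1R,\qquad c_1=2\log(2e/\varepsilon).$$

Put $u_g=|g\cap U|$ and $X_g=\|x^{(1)}_{g\cap U}\|^2/\sigma^2-u_g$. The inequality $\mathbb P(\chi_d^2-d\ge2\sqrt{dy}+2y)\le e^{-y}$ of [13] implies $X_g\le2\sqrt{u_gy_g}+2y_g$. By Cauchy–Schwarz,
$$\sum_{g\text{ deleted}}X_g\le2\sqrt{c_1uR}+2c_1R.$$

Let $\nu_g=\|\theta_{g\cap U}\|^2/\sigma^2$. We can write $X_g=(\chi^2_{u_g}-u_g)+2\sqrt{\nu_g}Z_g+\nu_g$ with $Z_g$ standard normal. Therefore
$$\nu_g/2\le X_g+|\chi^2_{u_g}-u_g|+2Z_g^2.$$
The last two terms, summed over all $g\in S^{(m)}$, have mean at most $\sqrt{2uR}+2R$. The set $g\cap U$ contains at most $K^2\sigma_0^2\nu_g$ signals. Since $R\le\delta_k^3u$, summing over the short layers gives
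$$\mathbb E\Lambda\le C\delta_k^{3/2}u,\qquad C=C(\varepsilon,K,M,\sigma_0).$$

Choose $\delta\le\rho$ with $16C\sqrt\delta/\varepsilon^2\le\rho/2$. With probability at least $1-\rho/2$,
$$\Lambda\le\varepsilon^2\delta_ku/16. \tag{7}$$
On this event, $\mathrm{TP}(S')\ge\mathrm{TP}(S)-\rho u$.

*The long layers pass.* Assume (7) and fix a long layer. Write $(R,V)$ and $(R',V')$ for $(R_m,V_m(\cdot\,;U))$ at $S$ and $S'$. As $R>\delta_ku$, the hypothesis gives $V\le aR$ with $a=\alpha_m-7\varepsilon/8$.

At most $\Lambda$ of the $R-V$ groups with a shortlisted signal are lost. If $U=S$, the signal of a lost group was itself deleted. If the layers are nested, each long layer is finer than each short layer, so a lost group lies inside a deleted one.

It follows that $R'\ge(1-a)R-\Lambda\ge\varepsilon\delta_ku/2$, and hence $\Lambda\le\varepsilon R'/8$. Moreover,
$$(1-a)V'\le(1-a)V\le a(R-V)\le a(R'-V')+\Lambda,$$
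so $V'\le(\alpha_m-3\varepsilon/4)R'$.

At most $u/L\le\varepsilon R'/8$ groups have $|g\cap U|>L$. By (3),
$$\mathbb E[\widehat V_m\mid x^{(1)}]\le V'+\varepsilon R'/8+\varepsilon R'/8\le(\alpha_m-\varepsilon/2)R'.$$
The conditional variance is at most $A_0^2R'$, and $R'\ge\varepsilon\delta_Mu_0/2$. For $u_0$ large, Chebyshev's inequality shows that (4) fails with probability at most $\rho/(2M)$. A union bound completes the proof. ∎

### A.2 Proof of Lemma 1

The argument is a coding form of the slow growth of orbit counts for iterated wreath products; see [5] for background.

Round the nonzero entries of $\theta$ to the grid, obtaining $\theta^\circ$. Let $s_v$ be the number of signals below a node $v$. Mark a level-$m$ node as heavy if $s_v>L_m$.

The prior generates the shape of $\theta^\circ$ if each heavy node that it visits draws the corresponding counts, with heavy children matched in a fixed order. At level $m+1$ this has probability at least $(s_v+2)^{-2(T_m+1)}$. The $s_v$ sum to at most $s$ at each level. By (5), $Q(\Gamma\theta^\circ)\ge e^{-\zeta s/2}$.

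The prior is $\Gamma$-invariant, so it is uniform on this orbit. Thus $Q_z\ge e^{-\zeta s/2}P_z^\circ$, where $P_z^\circ$ is the law of $z$ with mean $\pi\theta^\circ$. By convexity of relative entropy,
$$\mathrm{KL}(P_z\|Q_z)\le\mathrm{KL}(P_z\|P_z^\circ)+\frac{\zeta s}2\le\frac{nK}2\|\theta-\theta^\circ\|^2+\frac{\zeta s}2\le\zeta ns.\qquad∎$$

### A.3 Two lemmas on the posterior

Fix $\theta$ as in Lemma 1. Let $\vartheta=\pi\theta$, let $\mathcal H_1$ denote its support, and write $\mathbb E=\overline{\mathbb E}_\theta$. Let $\mathcal F_t$ be generated by $z_0$, the times $t_0,t_1$, the path $Y$ up to time $t$, and any auxiliary randomness independent of $(\vartheta,z_0,Y)$. Let $\mu_t$ and $C_t$ be the true posterior mean and covariance of $\vartheta$ given $\mathcal F_t$.

Given $z_0$, under either prior, $Y$ is a Brownian motion with drift equal to the corresponding posterior mean. These drifts are bounded. Girsanov's theorem, the chain rule and data processing give the mismatched estimation bound (compare [20])
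$$\frac12\int_0^{6\tau}\mathbb E\|\mu_t-\widehat\mu_t\|^2dt\le\mathrm{KL}(P_z\|Q_z)\le\zeta ns.$$
We also use the stochastic localization identity $\frac{d}{dt}\mathbb E\|\mu_t\|^2=\mathbb E\|C_t\|_F^2$ [6, 7]. Since $\|\mu_t\|^2\le K^2s$ and each $t_i$ is uniform on an interval of length $\gamma n$,
$$\mathbb E\|\mu_{t_i}-\widehat\mu_{t_i}\|^2\le\frac{2\zeta s}\gamma\quad(i=0,1),\qquad\mathbb E\|C_{t_1}\|_F^2\le\frac{K^2s}\gamma. \tag{8}$$
In particular, if $\zeta\le\gamma/4$, then
$$\mathbb E|\mathcal P|\le3K^2s/\eta^2. \tag{9}$$

The first lemma says that the pool contains almost every signal the oracle can shortlist.

**Lemma 2.** Suppose $8K^2\eta^{3/2}\le1$. If $U$ is $\mathcal F_{t_0}$-measurable and $|U|\le K_1s$, then
$$\mathbb E|(U\cap\mathcal H_1)\setminus\mathcal P|\le\Big[\Big(K_1+\frac{8K^2}{\sqrt\gamma}\Big)\sqrt\eta+\frac{2\zeta}{\gamma\eta^2}\Big]s.$$

*Proof.* Suppress the time $t_0$. If $j\notin\mathcal P$, then $|\mu_j-\widehat\mu_j|\ge\eta$ or $|\mu_j|<2\eta$. By (8), the first case contributes at most $2\zeta s/(\gamma\eta^2)$. Features of $U$ whose true posterior probability of being nonnull is below $\sqrt\eta$ contribute at most $K_1s\sqrt\eta$.

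Each remaining feature has $|\mu_j|<2\eta$ and posterior variance at least $\sqrt\eta/K^2-4\eta^2\ge\sqrt\eta/(2K^2)$. With $z_0$ and $Y_{-j}$ fixed, $\mu_j$ is a nondecreasing function of $Y_j$ whose derivative is this variance. The values of $Y_j$ that meet both conditions therefore have Lebesgue measure at most $8K^2\sqrt\eta$.

Given $(\vartheta,z_0,Y_{-j},t_0)$, the density of $Y_j$ is at most $\gamma^{-1/2}$. Summing over the $s$ signals gives the remaining term. ∎

The second lemma says that the working laws $q_B$ predict all blockwise counts correctly. Let $\omega_B$ be the zero pattern of $\vartheta_B$.

**Lemma 3.** Given $\eta$, $\ell$ and $\xi>0$, there is a choice of $n_0$ and $\zeta$ such that the following holds for all sufficiently large $s$. For any $\mathcal F_{t_1}$-measurable functions $f_B:\{0,1\}^B\to[-1,1]$,
$$\mathbb E\Big|\sum_B\big(f_B(\omega_B)-q_B(f_B)\big)\Big|\le\xi s.$$
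All choices depend only on $(\varepsilon,K,M,\eta,\ell,\xi)$.

*Proof.* Put $\Delta=t_1-t_0$ and $W=Y_{t_1}-Y_{t_0}$. The blocks are $\mathcal F_{t_0}$-measurable. Given $\mathcal F_{t_0}$ and $\vartheta$, we have $W\sim\mathcal N(\Delta\vartheta,\Delta I)$.

If $n>n_0$, each pool feature is misclassified with conditional probability at most $2e^{-\gamma n_0/(8K^2)}$. By (9), a large $n_0$ gives the claim. Fix this $n_0$ and suppose $n\le n_0$, so that $\Delta\in[\gamma,3\gamma n_0]$.

*A compactness inequality.* For a probability measure $\nu$ on $\mathcal X^d$ with $d\le2\ell$, define the tilted law
$$\nu^w(dx)\propto e^{\langle w,x\rangle-\Delta\|x\|^2/2}\nu(dx).$$
Let $\mathsf E_\nu$ average over $w\sim\int\mathcal N(\Delta x,\Delta I)\,\nu(dx)$. Let $\mathrm{pat}(\nu)$ be the law of the zero pattern under $\nu$. For a second measure $\nu'$, set
$$a=\mathsf E_\nu\|\mathrm{mean}(\nu^w)-\mathrm{mean}(\nu'^w)\|^2,\qquad a'=\mathsf E_\nu\|\mathrm{pat}(\nu^w)-\mathrm{pat}(\nu'^w)\|_1.$$
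For a division of the $d$ coordinates into two parts, let $r$ be the $\mathsf E_\nu$-average of the squared Frobenius norm of their cross-covariance under $\nu^w$. Let $r'$ be the average $\ell_1$ distance between their joint pattern law and the product of its two marginals.

The triples $(\nu,\nu',\Delta)$ form a compact space under weak convergence. All four quantities are continuous on it, by dominated convergence and because $0$ is isolated in $\mathcal X$.

The mean and covariance of $\nu^w$ are the gradient and Hessian of a log-Laplace transform. If $a=0$, the two gradients agree everywhere, so $\nu=\nu'$ and $a'=0$. If $r=0$, the mixed derivatives vanish everywhere. The transform then factorizes, so every $\nu^w$ is a product and $r'=0$.

By compactness, for each $\xi'>0$ there is a constant $C$, not depending on $\zeta$, such that
$$a'\le\xi'+Ca,\qquad r'\le\xi'+Cr. \tag{10}$$

*Application to the blocks.* Let $A$ be a block or a union of two blocks. Let $\nu$ and $\nu'$ be the conditional laws of the means in $A$ given $(\mathcal F_{t_0},W_{A^c})$, under the true prior and under $Q$. The posteriors at time $t_1$ are $\nu^{W_A}$ and $\nu'^{W_A}$. The true conditional law of $W_A$ is the one used by $\mathsf E_\nu$.

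Let $p_B$ be the true posterior law of $\omega_B$ at time $t_1$. Summing the first inequality in (10) over blocks and using (8),
$$\mathbb E\sum_B\|p_B-q_B\|_1\le\xi'\,\mathbb E|\mathcal P|+2C\zeta s/\gamma.$$
Summing the second over pairs of blocks,
$$\mathbb E\Big[\mathrm{Var}\Big(\sum_Bf_B(\omega_B)\,\Big|\,\mathcal F_{t_1}\Big)\,\Big|\,\mathcal F_{t_0}\Big]\le|\mathcal P|+\xi'|\mathcal P|^2+C\,\mathbb E\big[\|C_{t_1}\|_F^2\mid\mathcal F_{t_0}\big].$$
The quantity in the lemma is therefore at most
$$(\xi'+\sqrt{\xi'})\,\mathbb E|\mathcal P|+2C\zeta s/\gamma+\sqrt{\mathbb E|\mathcal P|}+\sqrt{CK^2s/\gamma}.$$
In view of (9), choose $\xi'$ small, then $\zeta$ small, and then $s$ large. ∎

### A.4 Proof of Theorem 2

**Part (a).** For every fixed $\theta$, the pair $(S,U)$ is independent of $(x^{(1)},x^{(2)})$. Apply Theorem 1(a) conditionally on the pair.

**Part (b).** We prove a slightly stronger statement, which Appendix B uses. For a small constant $c=c(\varepsilon,K,M)\in(0,\varepsilon/4]$, we relax the error conditions for success to
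$$F_m(S^\circ;U^\circ)\le cs\quad\text{for all }m. \tag{11}$$

Let $(S^\circ,U^\circ)$ be the output of any competing rule applied to $z_0$, and put $\mathrm{TP}^\circ=\mathrm{TP}(S^\circ)$. On success, (11) at layer 1 gives $\varepsilon|S^\circ|\le\mathrm{TP}^\circ+cs$. Hence $|U^\circ|\le K_1s$. We may therefore replace any output with $|U^\circ|>K_1s$ by the empty pair. On the event
$$\mathcal E=\{\text{success and }\mathrm{TP}^\circ\ge\varepsilon s/4\}$$
we also have $|U^\circ|\le K_1\mathrm{TP}^\circ$.

*Step 1: move the competitor into the pool.* Start with $S^\circ\cap\mathcal P$. Consider each maximal pool-free group that meets $S^\circ$ and lies below layer $M$. Its parent meets the pool, so add one pool feature from that parent. Call the result $\widetilde S$, and put $\widetilde U=(U^\circ\cap\mathcal P)\cup\widetilde S$.

With $\Lambda'=|(U^\circ\cap\mathcal H_1)\setminus\mathcal P|$, we claim that
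$$|\widetilde U|\le|U^\circ|,\qquad\mathrm{TP}(\widetilde S)\ge\mathrm{TP}^\circ-\Lambda',\qquad F_m(\widetilde S;\widetilde U)\le F_m(S^\circ;U^\circ)+\Lambda'. \tag{12}$$
The first bound holds because each added feature replaces at least one removed feature. The second is immediate.

For the third, first replace $U^\circ$ by $\widetilde U$. This makes at most $\Lambda'$ more groups false. Then replace $S^\circ$ by $\widetilde S$. Selected groups that meet the pool remain selected. The other selected groups disappear, and each had contributed the maximal amount $1-\alpha_m+\varepsilon$ to $F_m$.

A newly selected layer-$m$ group can only arise from a maximal pool-free group at level $m$ or higher. Each such group creates at most one new layer-$m$ group and contains at least one that disappears. So $F_m$ does not increase, which proves (12).

*Step 2: bound the approximation errors.* Each layer has at most $|\mathcal P|/\ell$ big groups. Once these are omitted, $\mathrm{TP}$, $|U|$ and $F_m$ are sums over blocks of terms bounded by $\ell$ in absolute value.

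Let $\mathsf{err}$ be the sum of $cs$, $\Lambda'$, $|\mathcal P|/\ell$ and the absolute values of the following differences, taken for each of these $M+2$ sums:

- the true value minus its $q$-expectation, at $(\widetilde S,\widetilde U)$;
- the same difference at the drawn pair $(S,U)$;
- the $q$-expectation at the drawn pair minus its value in (6).

Lemma 2 bounds $\mathbb E\Lambda'$, and Lemma 3 bounds the first two kinds of difference. By independence of the draws, each difference of the third kind has mean at most $\ell\sqrt{\mathbb E|\mathcal P|}$.

Choose $c$ and $\eta$, then $\ell$, then $n_0$ and $\zeta$, and finally $s_0$. In this way $\mathbb E\,\mathsf{err}/s$ can be made as small as we wish. In particular, we can ensure that
$$\mathbb P(\mathsf{err}>\kappa\varepsilon s/40)\le\varepsilon/4.$$

*Step 3: compare the values.* Work on $\mathcal E\cap\{\mathsf{err}\le\kappa\varepsilon s/40\}$, where $\mathsf{err}\le\kappa\mathrm{TP}^\circ/10$ and $\kappa\le1$. By (11) and (12), the pair $(\widetilde S,\widetilde U)$ has
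$$\langle\mathrm{TP}\rangle\ge\mathrm{TP}^\circ-\mathsf{err}\ge0.9\,\mathrm{TP}^\circ,\qquad|\widetilde U|\le K_1\mathrm{TP}^\circ,\qquad\langle F_m\rangle\le\mathsf{err}.$$
It is therefore feasible in (6). The optimal value $v$ satisfies $v\ge\mathrm{TP}^\circ-\mathsf{err}$, and so $\mathsf{err}\le\kappa v/9$.

For the drawn pair, $\mathrm{TP}(S)\ge v-\mathsf{err}\ge8v/9$. It follows that
$$\varepsilon s/5\le|U|\le2K_1v+\mathsf{err}\le3K_1s,\qquad F_m(S;U)\le\kappa v/2+\mathsf{err}\le\kappa|U|.$$
For $s_0\ge5u_0/\varepsilon$, Theorem 1(b) applies conditionally on $\vartheta$ and $\mathcal F_{t_1}$. With conditional probability at least $1-\rho$,
$$\mathrm{TP}(\widehat S)\ge\mathrm{TP}^\circ-2\,\mathsf{err}-3\rho K_1s\ge\mathrm{TP}^\circ-\varepsilon s/20-\varepsilon s/8.$$
Since $\mathrm{TP}^\circ\le s$, we conclude that
$$\mathbb E\,\mathrm{TP}(\widehat S)\ge\mathbb E[\mathrm{TP}^\circ\,\mathbb I\{\text{success}\}]-\Big(\frac\varepsilon4+\frac\varepsilon4+\rho+\frac\varepsilon{20}+\frac\varepsilon8\Big)s.$$
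The last term is less than $\varepsilon s$.

**Part (c).** If $\Sigma=I$, the likelihood factorizes over features. We compute, from the leaves upward, the integrated likelihood $Z_v(\beta)$ of each node $v$ in each state $\beta$. A state is zero, heavy, or a shape with at most $L_{M+1}$ nonzero entries. The number of states is bounded.

Given the counts of the children's states, the integrated likelihood of their parent is a coefficient of
$$\prod_{w\text{ child of }v}\Big(Z_w(0)+\sum_{\beta\ne0}x_\beta Z_w(\beta)\Big)$$
divided by a multinomial coefficient. This polynomial has boundedly many variables and degree at most $N$, so it can be expanded in polynomial time. A shape determines the counts, and for a heavy node we average over them.

Restricting the values allowed at chosen leaves gives the posterior means and the $q_B$. Finally, (6) is a multiple-choice linear program with $O(N)$ variables and $M+1$ coupling constraints. For a fixed number of coupling constraints, such a program is solvable in linearly many arithmetic operations [26]. CEFP is plainly polynomial. ∎

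## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

In this proof, $Y_t=t\mathbf 1_{\pi H}+\mathsf B_t$ represents the entire observation at sample size $t$. Let $I(t)$ be its mutual information with $\pi$, and define
$$J(t)=\min_{S\subseteq H}\Big\{\log|\Gamma S|+\frac t2(s-|S|)\Big\}.$$
We first show that
$$J(t)-s(\sqrt t+2)\le I(t)\le J(t). \tag{13}$$

For the upper bound, reveal $\pi S$, which has entropy $\log|\Gamma S|$. The remaining signals contribute information at most $t(s-|S|)/2$.

For the lower bound, we may take the true support to be $H$ by symmetry. Let $H'$ be uniform on $\Gamma H$. Then
$$I(t)=-\mathbb E\log\mathbb E_{H'}\exp\Big(\sum_{j\in H'\setminus H}Y_{t,j}-\sum_{j\in H\setminus H'}Y_{t,j}\Big).$$
Bound the noise on $H$ by the sum of its absolute values, and apply Jensen's inequality to the noise outside $H$. This gives
$$I(t)\ge-s\sqrt t-\log\sum_{S\subseteq H}\mathbb P(H'\cap H=S)\,e^{-t(s-|S|)/2}.$$
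Now $\mathbb P(S\subseteq H')=\mathbb P(\pi^{-1}S\subseteq H)\le2^s/|\Gamma S|$. The sum is thus at most $4^se^{-J(t)}$, which proves (13).

The minimum mean squared error for estimating $\mathbf 1_{\pi H}$ is nonincreasing, and it satisfies $\mathrm{mmse}(t)=2I'(t)$ [10]. The concave function $J$ has supergradient $(s-D(t))/2$ at $t$. For $t<t'$, (13) therefore yields
$$\mathrm{mmse}(t')\le s-D(t)+r,\qquad\mathrm{mmse}(t)\ge s-D(t')-r,\qquad r=\frac{2s(\sqrt{t'}+2)}{t'-t}. \tag{14}$$
We use this with $t'-t=\varepsilon n/2$ and $t'\le2n$, so that $r/s\to0$ uniformly as $n\to\infty$.

To *clean* a set, observe $Y$ for a further time $\varepsilon n/2$ and keep the features whose increment exceeds $\varepsilon n/4$. Each feature is misclassified with probability at most $e^{-\varepsilon n/16}$.

**Part (a).** Draw a support from the posterior at time $(1-3\varepsilon/2)n$. Its expected overlap with the truth is $s-\mathrm{mmse}$, which is at least $D((1-2\varepsilon)n)-r$ by (14). Clean it, and take the result as both $S^\circ$ and $U^\circ$.

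This rule uses sample size $(1-\varepsilon)n$. Each $V_m(S^\circ;S^\circ)$ is at most the number of selected null features. So (11) holds with probability at least $1-e^{-\varepsilon n/16}/c$. The strengthened statement in A.4 gives (a) for large $n$.

**Part (b).** Let $S$ be the output of the procedure and put $C=1+3/\varepsilon$. If $|S|>Cs$, the feature-level FDP exceeds $1-1/C$. Hence $\mathbb P(|S|>Cs)\le\alpha_1+\varepsilon/3$.

Estimate the support by the cleaned version of $S$ if $|S|\le Cs$, and by the empty set otherwise. This shows that
$$\mathrm{mmse}((1+\varepsilon/2)n)\le s-\mathbb E[\mathrm{TP}(S)\,\mathbb I\{|S|\le Cs\}]+Cse^{-\varepsilon n/16}.$$
By (14), the left side is at least $s-D((1+\varepsilon)n)-r$. Combining these bounds proves (b) for large $n$. Neither (13) nor this argument uses the hierarchy. ∎

### B.2 Proof of Corollary 1

For $S\subseteq H$ we have $R_m(S)\ge|S|/(d_1\cdots d_{m-1})$. Consequently
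$$\frac1{|\Gamma S|}\le\mathbb P(S\subseteq\pi H)\le\prod_m(d_m/b_m)^{R_m(S)}\le e^{-h|S|}.$$
Thus $D(t)=0$ for $t<2h$, and Theorem 3(b) gives (b).

The bound $\binom bd\le(eb/d)^d$ gives $\log|\Gamma H|\le s(h+M)$. Comparing a maximizer with $H$ shows that
$$D(t)\ge s\Big(1-\frac{2M}{t-2h}\Big)\qquad\text{for }t>2h.$$
Take $t=(1-2\varepsilon)n$, so that $t-2h\ge\varepsilon n$. If also $n\ge2M/\varepsilon^2$, Theorem 3(a) gives (a).

For (c), apply Theorem 3(b) to the containing procedure, with the full symmetric group. For that group, $\log|\Gamma S|=\log\binom N{|S|}\ge|S|\log(N/s)$. Hence $D(t)=0$ for $t<2\log(N/s)$. By equivariance, the containing procedure has the same power at every support of size $s$. ∎

### B.3 Proof of Theorem 4

Put $\eta=\varepsilon/5$. Choose $t$ such that $\mathbb P(z_j>t\mid\theta_j=1)\le\eta^2$. Draw the $\theta_j$ independently from a Bernoulli$(p)$ law. Take $p>0$ so small that $\mathbb P(\theta_j=1\mid z_j)\le\eta$ whenever $z_j\le t$. Neither $t$ nor $p$ depends on $b$.

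Let $\mathcal G$ be the set of $\theta$ for which every row and column contains at least $pb/2$ ones. This set is $\Gamma$-invariant, and its probability tends to one. On $\mathcal G$ we have $s\ge pN/2\ge b$ for large $b$.

*The oracle succeeds on $\mathcal G$.* At sample size $1/2$, choose the element of $\Gamma\theta$ nearest to the observation, and let $S=U$ be its support. An element at Hamming distance $d$ from the truth beats the truth with probability at most $e^{-d/16}$. The orbit has at most $e^{2b\log b}$ elements. With probability tending to one, the Hamming error is therefore at most $48b\log b$.

On this event, $\mathrm{TP}=(1-o(1))s$ and the feature-level FDP tends to zero. All $b$ rows are selected, and at most $96(\log b)/p$ of them contain no selected signal. The same holds for columns. Hence $\mathrm{Opt}_{1/2}(\theta;\alpha-\varepsilon)\ge(1-\varepsilon)s$ for large $b$, uniformly on $\mathcal G$.

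*The procedure fails somewhere on $\mathcal G$.* Let $S$ be its output, and put
$$W=\sum_j\mathbb P(\theta_j=1\mid z_j)\,\mathbb I\{z_j>t\}.$$
Then $\mathbb EW\le\eta^2pN$ and $\mathbb E[\mathrm{TP}(S)\mid z,S]\le W+\eta|S|$. On the event $\{|S|>\eta pN\}$, write $1=\mathrm{FDP}+\mathrm{TP}/|S|$. This gives
$$\mathbb P(|S|>\eta pN)\le\alpha_1+\frac{\mathbb EW}{\eta pN}+\eta\le\alpha_1+2\eta.$$

On $\mathcal G$ we have $\mathrm{TP}/s\le2\eta+\mathbb I\{|S|>\eta pN\}$. For large $b$, therefore,
$$\mathbb E[\mathrm{TP}/s\mid\mathcal G]\le2\eta+\frac{\alpha_1+2\eta}{\mathbb P(\mathcal G)}\le\alpha_1+\varepsilon.$$
The prior is uniform on each orbit, so some orbit in $\mathcal G$ has average power at most $\alpha_1+\varepsilon$. ∎
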